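# Learning efficiency of deep reversible and residual networks and the growth of Lie algebras

Claude

*Autonomous unpublished manuscript*

**Keywords:** Singular learning theory; Learning coefficient; Residual networks; Lie algebras of vector fields

## Abstract

The learning coefficient $\lambda$ is the leading coefficient of the Bayesian generalization error. Aoyagi (2024) found that for networks of linear units it stays bounded as the depth $L$ increases. We determine its order of growth for nonlinear layers, when the width is fixed and the true function is fixed and realizable.

Consider any real analytic layer that is reversible, meaning that its compact convex parameter set contains the identity map and has a Lipschitz involution that inverts the layer. We prove that $\lambda$ has the order of $\inf_k\{D(k)+L/(k+1)\}$, where $D$ is the growth function of the Lie algebra generated by the layer. Hence $\lambda$ is bounded in the depth exactly when this Lie algebra is finite-dimensional, and it is then eventually half the dimension. For every reversible layer, $\lambda=O(L/\log L)$.

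We also treat ordinary residual networks with trained input and output layers, nonsingular blocks, and activations such as tanh, softplus or GELU. Here $\lambda$ has order $L^{r/(r+1)}$, where $r\ge1$ is the number of linear coordinates on which the true function depends.

## 1. Introduction

The Fisher information matrix of a layered network is degenerate, so the number of parameters does not measure its statistical complexity. In Bayesian estimation from $n$ samples, the expected Kullback divergence from the true distribution to the predictive one is $\lambda/n+o(1/n)$. The normalized free energy is
$$\lambda\log n-(\theta-1)\log\log n+O_p(1).$$
Here $\lambda$ is the learning coefficient and $\theta$ is its order (Watanabe, 2009).

For example, take the linear network $Y=A_L\cdots A_1X+(\text{noise})$. Aoyagi (2024) computed $\lambda$ and $\theta$ for all widths and all true ranks. At fixed width the number of parameters is proportional to $L$, yet $\lambda$ remains bounded. She suggested this as one reason why deep networks learn efficiently. This raises the question of which property of a layer causes the boundedness, and what takes its place for other layers.

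In general, let $g_w:\mathbf R^d\to\mathbf R^d$ be a layer with parameter $w$, and consider
$$Y=g_{w_L}\circ\cdots\circ g_{w_1}(X)+(\text{noise}).\tag{1}$$
If $g_0$ is the identity, a true function realized at one depth is realized at all greater depths. We can then ask how much the additional layers cost.

For linear networks, Pepin Lehalleur and Rimányi (2024) identified Aoyagi's value as half a codimension, and Tian (2026) obtained constant terms of the free energy. For ReLU units, Aoyagi (2025) studied a reduction to the linear case. Nagayasu and Watanabe (2023) gave an upper bound independent of redundant layers for ReLU convolutional networks with skip connections. For analytic units and one hidden layer, Aoyagi and Watanabe (2005) found the exact value for tanh with one input and one output, and Watanabe (2001, 2026) and Kurumadani (2026) proved upper bounds. We know of no earlier work giving the order of growth in the depth for nonlinear analytic layers in general. The difficulty is the lower bound, which must hold at every true parameter of an arbitrarily deep network.

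Lie brackets are a standard tool for controllability of discrete-time systems (Jakubczyk & Sontag, 1990) and for interpolation by deep networks (Cuchiero, Larsson, & Teichmann, 2020). For quantum circuits, the dimension of the generated Lie algebra bounds the rank of the Fisher matrix (Larocca et al., 2023). Glazer and Hendel (2018) proved that sufficiently high convolution powers of a strongly dominant morphism into an algebraic group are flat with rational singularities. For discrete-time Markov processes under a bracket condition, see Rey (2024).

The aim of this paper is to show that the *growth* of the Lie algebra determines the growth of $\lambda$. The main tool, Theorem 3, is a smoothing estimate whose required depth is linear in both the dimension and the bracket length. Its proof follows the outline of Norris's (1986) proof of Hörmander's theorem, with a bound on a transfer operator in place of the stochastic estimates. The upper bounds use Watanabe's (2001) device of shrinking redundant weights by a power of the accuracy. The answer is analogous to the relation between volume growth and return probabilities on groups (Varopoulos, Saloff-Coste, & Coulhon, 1992), and we borrow the Cauchy–Schwarz argument used there.

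Section 2 recalls the log canonical threshold. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Log canonical threshold and volume

A *parameter set* means a compact convex semianalytic set with nonempty interior, such as a product of balls. We write $a\asymp b$ when $a/b$ eventually lies between two positive constants.

Let $f_{\mathbf w}(x)$ be jointly analytic for $x\in\mathbf R^N$ and $\mathbf w$ in a neighborhood of a parameter set $\mathcal W$. We assume throughout that:

- the noise is standard Gaussian;
- the prior density is analytic and positive on $\mathcal W$;
- the input density has compact support and is positive on some open set;
- the true function is $f^*=f_{\mathbf w^*}$ for some $\mathbf w^*\in\mathcal W$.

Any such $\mathbf w^*$ is a *true parameter*. With $\|\cdot\|$ the $L^2$ norm of the input distribution, the Kullback function is $K(\mathbf w)=\frac12\|f_{\mathbf w}-f^*\|^2$. We assume $K\not\equiv0$.

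**Definition 1.** The largest pole of $\int_{\mathcal W}K(\mathbf w)^z\,d\mathbf w$ is denoted by $-\lambda$, and its order by $\theta$.

**Lemma 1.**

1. *As $\varepsilon\to0$,*
$$v(\varepsilon):=\operatorname{vol}\{\mathbf w\in\mathcal W:\|f_{\mathbf w}-f^*\|\le\varepsilon\}\asymp\varepsilon^{2\lambda}(\log1/\varepsilon)^{\theta-1}.$$
2. *For each $x$ there is $C_x$ such that $|f_{\mathbf w}(x)-f^*(x)|\le C_x\|f_{\mathbf w}-f^*\|$ on $\mathcal W$.*

**Proof.** Both facts are standard (Watanabe, 2009, Chapters 6 and 7). We recall the argument for the second. By Hironaka's theorem, $K$ becomes a unit times $\prod u_i^{2k_i}$ in the charts of a proper resolution map. For $s<k_i$, the coefficient of $u_i^s$ in $f_{\mathbf w}-f^*$ has norm zero, by induction on $s$. It is analytic in $x$, so it vanishes for every $x$. Thus $f_{\mathbf w}(x)-f^*(x)$ is divisible by $\prod u_i^{k_i}$, and compactness gives the claim. □

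## 3. Deep reversible and residual networks

**Definition 2.** Let $W\subset\mathbf R^p$ be a parameter set containing $0$. Let $g_w(x)\in\mathbf R^d$ be jointly analytic for $x\in\mathbf R^d$ and $w$ in a neighborhood of $W$, and not constant in $w$. We call $g$ a *reversible layer* if $g_0=\mathrm{id}$ and there is a Lipschitz involution $\iota:W\to W$ with $g_{\iota(w)}=g_w^{-1}$.

Neural ODE layers (Chen et al., 2018) and additive coupling layers built from analytic units are reversible when $\iota$ changes the sign of their output weights. If $g$ and $g'$ are reversible, so is $g_{w_3}\circ g'_{w_2}\circ g_{w_1}$.

Write $\partial_j$ for the derivative in the $j$th component of $w$. The bracket of vector fields is $[V,Y]=(\partial_xY)V-(\partial_xV)Y$.

**Definition 3.** Put
$$V_j(x,w)=(\partial_xg_w(x))^{-1}\partial_jg_w(x),\qquad j=1,\dots,p.$$
Let $\mathfrak g$ be the Lie algebra generated by all $V_j(\cdot,w)$ with $w\in W$.

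Give the field $\partial_w^\alpha V_j(\cdot,w)$ the weight $|\alpha|+1$. Let $\mathfrak g_k(w)$ be the real span of these fields and their iterated brackets of total weight at most $k$, with $\mathfrak g_0(w)=0$. Define
$$D(k)=\min_{w\in W}\dim\mathfrak g_k(w),\qquad \Gamma(L)=\inf_{k\ge0}\Big\{D(k)+\frac{L}{k+1}\Big\}.$$

The function $D$ is computed from a single layer. Let $\lambda_L$ and $\theta_L$ be the learning coefficient and its order for model (1) on $W^L$.

**Theorem 1.** *Let $g$ be a reversible layer, and let the true function be a composition of $L_0$ layers. For every $L\ge\max\{L_0,1\}$,*
$$\Big\lfloor\frac{\Gamma(L)}{11d}\Big\rfloor\ \le\ 2\lambda_L\ \le\ p\,\big(\Gamma(L)+L_0+3\big).$$

**Corollary 1.** *Fix a reversible layer and a true function as in Theorem 1.*

1. *The sequence $\lambda_L$ is bounded if and only if $\dim\mathfrak g<\infty$. In that case, for all sufficiently large $L$,*
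$$\lambda_L=\tfrac12\dim\mathfrak g,\qquad\theta_L=1.$$
2. *If $D(k)\asymp k^\gamma$ with $\gamma>0$, then $\lambda_L\asymp L^{\gamma/(\gamma+1)}$.*
3. *In all cases, $\lambda_L=O(L/\log L)$.*

**Remark 1.** Reversibility cannot simply be dropped from the upper bound. For $g_w(x)=x+w^2$ and $f^*=\mathrm{id}$, we have $\dim\mathfrak g=1$ but $\lambda_L=L/4$.

**Example 1.** For linear layers $g_w(x)=e^wx$, with $w$ in a ball of $d\times d$ matrices centered at $0$, we have $\mathfrak g=\mathfrak{gl}_d$. Thus $\lambda_L=d^2/2$ and $\theta_L=1$ for large $L$. These are Aoyagi's values for true rank $d$.

**Example 2.** Let $g_w$ be the time-one flow of $\dot z=A\sigma(Bz+b)$. Suppose that $\sigma$ is analytic, Lipschitz and not affine, and that $A,B,b$ range over balls centered at $0$. Then $D(k)\asymp k^d$, so $\lambda_L\asymp L^{d/(d+1)}$.

**Example 3.** The exponent is not determined by the width. On the real line let $X=\partial_x$ and $Y=\sum_{j=1}^\gamma\sin(\omega_jx)\,\partial_x$, with $\omega_1,\dots,\omega_\gamma$ rationally independent. Let the layer be the composition of flows $e^{t_3X}\circ e^{t_2Y}\circ e^{t_1X}$, with $(t_1,t_2,t_3)\in[-1,1]^3$. If $\gamma=1$, then $\lambda_L=3/2$ for large $L$, although the layer is nonlinear. If $\gamma\ge2$, then $\lambda_L\asymp L^{\gamma/(\gamma+1)}$.

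Ordinary residual blocks are generally not reversible, so we treat them separately, together with input and output layers. Let
$$f_{\mathbf w}(x)=R\,g_{w_L}\circ\cdots\circ g_{w_1}(Px),\qquad g_w(z)=z+A\sigma(Bz+b),\tag{2}$$
where $w=(A,B,b)$ and $\sigma$ acts componentwise. The matrices $P,R,A,B$ have sizes $d\times N$, $M\times d$, $d\times H$, $H\times d$, and $b\in\mathbf R^H$. All of them are trained. Each ranges over a closed Euclidean ball centered at $0$, whose radius does not depend on the layer or on $L$.

**Definition 4.** Let $r$ be the dimension of the span of the gradients of all components of $f^*$ at all points.

For a linear true function, $r$ is its rank.

**Theorem 2.** *Let $\sigma$ be real analytic on $\mathbf R$ and not a polynomial, and suppose that the real zeros of $\sigma'''$ have bounded multiplicity. Let $f^*$ be nonconstant and realized by model (2) at some depth $L_0$. Assume one of the following:*

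- *(a) $\det\partial_zg_w(z)\ne0$ for all $z$ and all admissible $w$;*
- *(b) the Jacobian matrix of $f^*$ has rank $d$ at some point.*

*Then the learning coefficient of model (2) satisfies*
$$\lambda_L\asymp L^{r/(r+1)}\qquad(L\to\infty).$$

**Remark 2.** The conditions on $\sigma$ hold for tanh, the logistic function, softplus, GELU and SiLU, since $\sigma'''$ then has finitely many real zeros. Condition (a) holds if $\|A\|\|B\|\sup|\sigma'|<1$, as in invertible residual networks (Behrmann et al., 2019). Condition (b) puts no restriction on the radii.

## 4. Proof of main theorems

Constants $c,C>0$ in volume estimates may depend on $L$ and $k$, but not on the small quantities $\varepsilon$ and $\delta$. They therefore do not affect the exponents.

### 4.1. Brackets

The fields $V_j$ and the spaces $\mathfrak g_k(w)$ make sense as germs wherever $\partial_xg$ is invertible, without reversibility. Put
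$$\partial_j'Y=\partial_jY-[V_j,Y].$$
Since $g_{w+te_j}=g_w\circ(\mathrm{id}+tV_j)+O(t^2)$, the push-forward of a parameter-dependent field $Y$ satisfies
$$\partial_j(g_{w*}Y)=g_{w*}(\partial'_jY).\tag{3}$$
A *word of length $s$* is a field obtained by applying $s$ of the operators $\partial_i,\partial_i'$ to some $V_j$.

**Lemma 2.**

1. *The words of length at most $k-1$, evaluated at $w$, span $\mathfrak g_k(w)$. This also holds for germs.*
2. *For a reversible layer, $D(k)$ increases to $\dim\mathfrak g$, and $D(k)\le(2p)^k$.*

**Proof.** (1) The words belong to $\mathfrak g_k(w)$ by the Leibniz rule. Conversely, $\operatorname{ad}V_j=\partial_j-\partial_j'$, and $\operatorname{ad}(\partial_iY)$ is the commutator of $\partial_i$ and $\operatorname{ad}Y$. So $\operatorname{ad}(\partial^\alpha V_j)$ is a linear combination of products of $|\alpha|+1$ of the operators $\partial_i,\partial_i'$. By the Jacobi identity, brackets of the form $[Y_1,[Y_2,\dots]]$ span $\mathfrak g_k(w)$. This proves (1).

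(2) Counting words gives $D(k)\le(2p)^k$.

If $\mathfrak g$ is finite-dimensional, it is closed under pointwise limits, so it contains every $\mathfrak g_k(w)$. Conversely, suppose that $\mathfrak h=\bigcup_k\mathfrak g_k(w)$ is finite-dimensional. Let $\Lambda$ be a finite linear combination of point evaluations that annihilates $\mathfrak h$. The analytic function $w'\mapsto\Lambda V_j(\cdot,w')$ has zero Taylor series at $w$, so it vanishes on $W$. The common kernel of all such $\Lambda$ is $\mathfrak h$, and hence $\mathfrak g\subset\mathfrak h$.

Thus $\dim\mathfrak g_k(w)$ increases to $\dim\mathfrak g$ for each $w$. For an integer $\ell\le\dim\mathfrak g$, the sets $\{w:\dim\mathfrak g_k(w)\ge\ell\}$ are open, increase with $k$, and cover $W$. By compactness one of them equals $W$. □

**Lemma 3.** *If $\mathfrak g_{k_0}(w)$ realizes every $3$-jet of a vector field at a point, then $\mathfrak g_{mk_0}(w)$ realizes every $m$-jet there, for all $m\ge1$.*

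**Proof.** Take coordinates $y$ centered at the point, and let $E=\sum y_a\partial/\partial y_a$. If $Y$ has homogeneous components $Y^a$ of degree $j$, then
$$[y_aE,Y]=(j-1)y_aY-Y^aE.$$
For $Y=hE$ this equals $(j-2)y_ahE$. When $j\ge3$, these brackets therefore span all homogeneous multiples of $E$ of degree $j+1$. The displayed formula then gives all homogeneous fields of degree $j+1$.

By induction, for $j\ge3$ every homogeneous field of degree $j$ is the lowest-order term of an element of $\mathfrak g_{(j-2)k_0}(w)$. The lemma follows. □

### 4.2. A smoothing theorem

For $i=1,\dots,L$, let $G_i(z,u)$ be an analytic map from a neighborhood of $(z^*_{i-1},0)\in\mathbf R^\nu\times\mathbf R^p$ to $\mathbf R^\nu$. Suppose that $G_i(z^*_{i-1},0)=z_i^*$ and that $J_i=\partial_zG_i(z^*_{i-1},0)$ is invertible.

Let $\Phi(z,\mathbf u)$ be the composition of these maps, where $\mathbf u=(u_1,\dots,u_L)$. Let $S_i\subset\mathbf R^\nu$ consist of the values at $z^*_{i-1}$ of the fields in the space $\mathfrak g_k(0)$ formed from $G_i$.

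**Theorem 3.** *Let $\pi:\mathbf R^\nu\to\mathbf R^\ell$ be linear. Suppose that $\pi J_L\cdots J_iS_i=\mathbf R^\ell$ for every $i$, and that*
$$L>2k(2\nu+3\ell).$$
*Then there are a neighborhood $\mathcal U$ of $0$ and a constant $C$ such that*
$$\operatorname{vol}\{\mathbf u\in\mathcal U:|\pi\Phi(z,\mathbf u)-y|\le\varepsilon\}\le C\varepsilon^\ell$$
*for all $\varepsilon>0$, all $y\in\mathbf R^\ell$, and all $z$ near $z_0^*$.*

**Proof.** For a unit vector $\eta\in\mathbf R^\ell$, put $\phi(\mathbf u)=\eta\cdot\pi\Phi(z,\mathbf u)$. We first show that on some neighborhood $\mathcal U_0$ of $0$,
$$\operatorname{vol}\{\mathbf u\in\mathcal U_0:|\nabla\phi|\le\delta\}\le C\delta^a,\qquad a=\frac L{2k}-2\nu,\tag{4}$$
uniformly in $\eta$ and in $z$ near $z_0^*$.

*Step 1: lifting to covectors.* For $\zeta=(z,\xi)\in\mathbf R^{2\nu}$, define
$$\hat G_i(\zeta,u)=\big(G_i(z,u),\ \partial_zG_i(z,u)^{-T}\xi\big).$$
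For fixed $u$, its Jacobian is block triangular with determinant $1$.

For a word $Y$ formed from $G_i$, put $F_Y(\zeta,u)=\xi\cdot Y(z,u)$. We use two coordinate systems, $(\zeta,u)$ and $(\zeta',u)$, where $\zeta'=\hat G_i(\zeta,u)$.

- With $\zeta$ fixed, the derivative of $F_Y$ in the $j$th component of $u$ is $F_{\partial_jY}$.
- With $\zeta'=(z',\xi')$ fixed, it is $F_{\partial'_jY}$. This follows from (3), because $F_Y=\xi'\cdot(G_{i*}Y)(z')$.

Given $z,\mathbf u,\eta$, set $z_0=z$ and $z_i=G_i(z_{i-1},u_i)$. Set $\xi_L=\pi^T\eta$ and $\xi_{i-1}=\partial_zG_i(z_{i-1},u_i)^T\xi_i$. The points $\zeta_i=(z_i,\xi_i)$ satisfy $\zeta_i=\hat G_i(\zeta_{i-1},u_i)$. By the chain rule, the components of $\nabla\phi$ are the numbers $F_{V_j}(\zeta_{i-1},u_i)$.

For $z=z_0^*$ and $\mathbf u=0$, the point $\zeta_{i-1}$ runs over a compact set as $\eta$ varies. At each point of this set, the hypothesis and Lemma 2 provide a word $Y$ of length at most $k-1$ with $F_Y\neq0$. We can therefore choose a compact semialgebraic neighborhood $Q_i$ of the set, and a closed cube $U$ around $0$, such that
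$$\max_{\operatorname{length}(Y)\le k-1}|F_Y|\ge c_0>0\quad\text{on }Q_i\times U.\tag{5}$$
We also arrange that $(\zeta,u)\mapsto(\zeta',u)$ is an analytic diffeomorphism on a neighborhood of $Q_i\times U$. Take $\mathcal U_0\subset U^L$ and the range of $z$ so small that each $\zeta_{i-1}$ stays in a fixed compact subset of the interior of $Q_i$.

*Step 2: one layer.* For $0<\kappa<\min\{c_0,1\}$, let
$$\mathcal N_i=\{(\zeta,u)\in Q_i\times U:|F_{V_j}(\zeta,u)|\le\kappa^k\text{ for all }j\}.$$
Define an operator on $L^2(\mathbf R^{2\nu})$ by
$$T_i\psi(\zeta)=\int_U\mathbf 1_{\mathcal N_i}(\zeta,u)\,\psi(\hat G_i(\zeta,u))\,du .$$
We claim that
$$\|T_i\|\le C\kappa^{1/2}.\tag{6}$$

At a point of $\mathcal N_i$, (5) gives a word of some length $s\le k-1$ whose function exceeds $\kappa^{k-s}$ in absolute value. Choose a shortest such word. Then $s\ge1$, by the definition of $\mathcal N_i$. Hence $\mathcal N_i$ is covered by finitely many sets
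$$\mathcal N=\{|F_Y|\le\kappa^{k-s+1},\ |F_{\mathcal DY}|>\kappa^{k-s}\}\cap(Q_i\times U),$$
where $Y$ has length $s-1$ and $\mathcal D$ is some $\partial_j$ or $\partial_j'$.

Use the coordinates $(\zeta,u)$ if $\mathcal D=\partial_j$, and $(\zeta',u)$ if $\mathcal D=\partial'_j$. Intersect $\mathcal N$ with a line on which only the $j$th component of $u$ varies. These intersections form a bounded subanalytic family, with the line and $\kappa$ as parameters. The number of connected components in such a family is uniformly bounded (Gabrielov, 1968; van den Dries, 1986).

On each component, $|F_Y|\le\kappa^{k-s+1}$, while the derivative of $F_Y$ has constant sign and absolute value above $\kappa^{k-s}$. So each component has length at most $2\kappa$.

Let $m_+$ be the supremum of the volumes of the sections of $\mathcal N$ with $\zeta$ fixed, and $m_-$ the supremum with $\zeta'$ fixed. Both are bounded, and we have shown that one of them is at most $C\kappa$. Since $\hat G_i(\cdot,u)$ preserves volume, the Cauchy–Schwarz inequality gives
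$$\int_{\mathcal N}|\psi_1(\zeta)\psi_2(\zeta')|\,d\zeta\,du\le(m_+m_-)^{1/2}\|\psi_1\|_{L^2}\|\psi_2\|_{L^2}.$$
Summing over the covering sets proves (6).

*Step 3: all layers.* Let $\mathcal Z$ be the set of pairs $(\tilde\zeta_0,\mathbf u)$ whose forward trajectory under the maps $\hat G_i$ satisfies $(\tilde\zeta_{i-1},u_i)\in\mathcal N_i$ for every $i$. With $Q'=\hat G_L(Q_L\times U)$,
$$\operatorname{vol}\mathcal Z=\langle\mathbf 1_{Q_1},T_1\cdots T_L\mathbf 1_{Q'}\rangle\le C\kappa^{L/2}.$$

Suppose that $\mathbf u\in\mathcal U_0$ and $|\nabla\phi(\mathbf u)|\le\delta$, with $\delta$ small. A trajectory starting within $\delta$ of $\zeta_0$ stays within $C\delta$ of the points $\zeta_i$. It therefore gives a point of $\mathcal Z$ if $\kappa^k=C'\delta$, for a suitable constant $C'$. By Fubini's theorem,
$$c\,\delta^{2\nu}\operatorname{vol}\{\mathbf u\in\mathcal U_0:|\nabla\phi|\le\delta\}\le C\delta^{L/(2k)}.$$
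This is (4).

*Step 4: the Fourier transform.* Take a smooth $\chi\ge0$ with compact support in $\mathcal U_0$, equal to $1$ on a smaller neighborhood $\mathcal U$. The Fourier transform at $\tau\eta$ of the image of $\chi\,d\mathbf u$ under $\pi\Phi(z,\cdot)$ is $\int e^{i\tau\phi}\chi\,d\mathbf u$.

For large $\tau$, put $\delta=\tau^{-1/3}$ and split the integral with a smooth cutoff in $|\nabla\phi|^2/\delta^2$. The part supported in $\{|\nabla\phi|\le\delta\}$ is $O(\tau^{-a/3})$ by (4).

On the other part, $|\nabla\phi|\ge\delta/2$. There the derivatives of order $s$ of the cutoff are $O(\delta^{-s})$, and those of the field $\nabla\phi/|\nabla\phi|^2$ are $O(\delta^{-1-s})$. Integrating by parts $q$ times along this field gives $O(\tau^{-q}\delta^{-2q})=O(\tau^{-q/3})$, for any $q$.

Since $a>3\ell$, the Fourier transform is integrable on $\mathbf R^\ell$, uniformly in $z$. Thus the image measure has a uniformly bounded density. □

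**Remark 3.** The order $k\nu$ of the required depth cannot be improved in general. For $G_i(z,u)=z+(u,u^2,\dots,u^\nu)$ we may take $k=\ell=\nu$. The cube $|u_i|\le\rho$ maps into a box of volume $O(\rho^{\nu(\nu+1)/2})$, so a bounded density requires $L\ge\nu(\nu+1)/2$.

### 4.3. Proof of Theorem 1

**Lower bound.** We first show that
$$1\le\ell\le D(k)\ \text{ and }\ L>10dk\ell\quad\Longrightarrow\quad v(\varepsilon)\le C\varepsilon^\ell.\tag{7}$$

Fix a true parameter $\mathbf w^*$. Let $G_i(\cdot,u)$ apply $g_{w_i^*+u}$ to each point of an $\ell$-tuple in $\mathbf R^d$, so that $\nu=d\ell$. Passing to tuples commutes with brackets and with parameter derivatives. Hence $S_i$ is the image of $\mathfrak g_k(w_i^*)$ under evaluation at the tuple $z^*_{i-1}$.

An $\ell$-dimensional space of analytic fields is determined by its values on any $\ell$-tuple outside a proper analytic subset. The layers are diffeomorphisms, so we can choose $z_0^*$ with $\dim S_i\ge\ell$ for all $i$. A generic $\pi$ then satisfies the rank hypothesis of Theorem 3. The depth hypothesis holds because $2k(2d\ell+3\ell)\le10dk\ell$.

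By Lemma 1(2), the inequality $\|f_{\mathbf w^*+\mathbf u}-f^*\|\le\varepsilon$ implies $|\pi\Phi(z_0^*,\mathbf u)-\pi z_L^*|\le C\varepsilon$. Theorem 3 gives the required volume bound near $\mathbf w^*$. The set of true parameters is compact, and $K$ is bounded away from zero outside any neighborhood of it. This proves (7).

Now put $\ell=\lfloor\Gamma(L)/(11d)\rfloor$, which we may assume positive. Let $k\ge0$ be the largest integer with $10dk\ell<L$. Then $L/(k+1)\le10d\ell$, so
$$D(k)\ge\Gamma(L)-10d\ell\ge\ell .$$
By (7) and Lemma 1(1), $2\lambda_L\ge\ell$.

**Upper bound.** Fix $k\ge0$, and choose $w^\circ\in W$ with $\dim\mathfrak g_k(w^\circ)=D(k)$. Put $h_u=g_{w^\circ}^{-1}\circ g_{w^\circ+u}$ and $m=\lfloor(L-L_0)/4\rfloor$. For $\mathbf u=(u_1,\dots,u_{2m})$, let
$$\Theta_{\mathbf u}=(h_{u_{2m}}^{-1}\circ h_{u_{2m-1}})\circ\cdots\circ(h_{u_2}^{-1}\circ h_{u_1}).$$
Suppose that all $w^\circ+u_i$ lie in $W$. Since $h_{u'}^{-1}\circ h_u=g_{\iota(w^\circ+u')}\circ g_{w^\circ+u}$, both $\Theta_{\mathbf u}$ and its inverse are networks of depth $2m$.

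We claim that there is a polynomial map $\mathbf u\mapsto Y(\mathbf u)\in\mathfrak g_k(w^\circ)$ with $Y(0)=0$, whose time-one flow satisfies
$$\Theta_{\mathbf u}=e^{Y(\mathbf u)}+O(|\mathbf u|^{k+1})\tag{8}$$
uniformly on compact sets.

Regard the pull-back $\mathcal H_t\psi=\psi\circ h_{tu}$ as a formal power series in $t$. It satisfies $\partial_t\mathcal H_t=Z_t\mathcal H_t$, where $Z_t=\sum_ju^jV_j(\cdot,w^\circ+tu)$. The coefficient of $t^{s-1}$ in $Z_t$ lies in $\mathfrak g_s(w^\circ)$.

By the expansion of Magnus (1954), $\log\mathcal H_t$ is a series of iterated integrals of brackets of $Z_t$. It therefore has the form $\sum_{s\ge1}t^sY_s$, with $Y_s\in\mathfrak g_s(w^\circ)$ homogeneous of degree $s$ in $u$. This form is preserved by inverses and, by the Baker–Campbell–Hausdorff formula, by products. So it also holds for the pull-back by $\Theta_{t\mathbf u}$. Let $Y(\mathbf u)$ be the sum of the first $k$ coefficients of that series. The analytic maps $\Theta_{\mathbf u}$ and $e^{Y(\mathbf u)}$ have the same Taylor terms in $\mathbf u$ through degree $k$, which proves (8).

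Put $\rho=\varepsilon^{1/(k+1)}$. By convexity of $W$, the set of $\mathbf u$ with $|u_i|\le\rho$ and $w^\circ+u_i\in W$ has volume at least $c\rho^{2mp}$. Divide a bounded part of $\mathfrak g_k(w^\circ)$ containing all the values $Y(\mathbf u)$ into $O(\varepsilon^{-D(k)})$ cells of diameter at most $\varepsilon$. By the Cauchy–Schwarz inequality, the pairs $(\mathbf u,\mathbf u')$ for which $Y(\mathbf u)$ and $Y(\mathbf u')$ lie in the same cell have volume at least
$$c\,\varepsilon^{D(k)}\rho^{4mp}.$$

For these pairs, (8) gives $\Theta_{\mathbf u'}^{-1}\circ\Theta_{\mathbf u}=\mathrm{id}+O(\varepsilon)$ on the support of the input. Use this network as the first $4m$ layers. The map $\iota$ is bi-Lipschitz, so it changes volumes only by bounded factors.

Between $L_0$ and $L_0+3$ layers remain. Keep them within $\varepsilon$ of a parameter that realizes $f^*$. The resulting function is within $O(\varepsilon)$ of $f^*$, and Lemma 1 gives
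$$2\lambda_L\le D(k)+\frac{pL}{k+1}+p(L_0+3).$$
Taking the infimum over $k$ completes the proof. □

### 4.4. Proof of Corollary 1

Part (2) follows by minimizing $k^\gamma+L/(k+1)$. For (3), use $D(k)\le(2p)^k$ with $k=\lfloor\log L/(2\log 2p)\rfloor$.

For (1), note that $\Gamma(L)\ge\min\{D(k),L/k\}$ for each $k\ge1$. If $\dim\mathfrak g=\infty$, Lemma 2 and Theorem 1 therefore give $\lambda_L\to\infty$.

Now let $\ell=\dim\mathfrak g<\infty$. Choose $k$ with $D(k)=\ell$, put $m=10dk\ell+1$, and let $L\ge L_0+2m$. By (7), $v(\varepsilon)\le C\varepsilon^\ell$. It remains to prove the opposite inequality.

First, pull-back by $g_w$ preserves $\mathfrak g$. Given $Y_0\in\mathfrak g$, solve the linear equation $\dot Y_t=[\sum_jw^jV_j(\cdot,tw),Y_t]$ in $\mathfrak g$. By (3), $g_{w*}Y_1=Y_0$, as required.

For the $j$th parameter of the $i$th layer,
$$(\partial_xf_{\mathbf w})^{-1}\frac{\partial f_{\mathbf w}}{\partial w_i^j}=(g_{w_{i-1}}\circ\cdots\circ g_{w_1})^*V_j(\cdot,w_i)\in\mathfrak g .$$
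Thus $\mathbf w\mapsto f_{\mathbf w}$ has rank at most $\ell$ on $W^L$. By analyticity the same holds on a neighborhood of $W^L$.

Apply the construction in the proof of (7) at depth $m$, at an interior parameter. It gives a map to $\mathbf R^\ell$ whose image measure has a bounded density. By Sard's theorem, the depth-$m$ network has rank $\ell$ at some interior point $(a_1,\dots,a_m)$.

Follow these layers by $\iota(a_m),\dots,\iota(a_1)$, and then by layers realizing $f^*$. This gives a true parameter $\mathbf w^*$ at which the first $m$ layers already contribute rank $\ell$. Choose $\ell$ scalar point evaluations $\Psi(\mathbf w)$ of $f_{\mathbf w}$ that can replace $\ell$ coordinates of those layers as local coordinates.

By the rank bound, $f_{\mathbf w}$ depends only on $\Psi(\mathbf w)$ near $\mathbf w^*$. Hence $\|f_{\mathbf w}-f^*\|\le C|\Psi(\mathbf w)-\Psi(\mathbf w^*)|$, and so $v(\varepsilon)\ge c\varepsilon^\ell$. Lemma 1 now gives $2\lambda_L=\ell$ and $\theta_L=1$. □

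### 4.5. Proof of Theorem 2

The hidden states need not stay in a fixed compact set as $L$ grows. We therefore need a bracket bound that is uniform over all states.

**Lemma 4.** *Under the assumptions on $\sigma$ in Theorem 2, there is $k_0$, depending only on $d$ and $\sigma$, with the following property. Whenever $\partial_zg_w(z_0)$ is invertible, $\mathfrak g_{k_0}(w)$ realizes every $3$-jet at $z_0$.*

**Proof.** Put $y=z-z_0$, and replace $b$ by $b+Bz_0$. This is a linear change of parameters, so it does not alter $\mathfrak g_k(w)$. Let $B_1$ be the first row of $B$. The field belonging to the entry $A_{j1}$ is
$$V=\big(I+A\operatorname{diag}(\sigma'(By+b))B\big)^{-1}e_j\,\sigma(B_1y+b_1).$$

Choose $s_0$ such that $\sigma^{(3)},\dots,\sigma^{(s_0)}$ have no common real zero. Keep $b$ at its given value, and put $\Delta(A,B)=\det(I+A\operatorname{diag}(\sigma'(b))B)$. By Cramer's rule, for $s\le s_0$ each coefficient of the $3$-jet of $\partial_{b_1}^sV$ at $y=0$ has the form $F(A,B)/\Delta^{s+4}$. Here $F$ is a polynomial of degree at most $d_0=2d(s_0+4)+3$.

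Put $k_0=d_0+s_0+1$. Let $\Lambda$ be a linear functional on $3$-jets that annihilates $\mathfrak g_{k_0}(w)$. The numerator of $\Lambda(\partial_{b_1}^sV)$ vanishes at the given $(A,B)$ together with all its derivatives of order at most $d_0$. It is therefore identically zero.

Set $A=0$ and separate the terms by their degree in $B_1$. We obtain
$$\sigma^{(s+i)}(b_1)\,\Lambda\big((B_1y)^ie_j\big)=0\qquad(0\le i\le3,\ 0\le s\le s_0)$$
for all $B_1$ and $j$. For each $i$, some $s$ makes the first factor nonzero. Powers of linear forms span the homogeneous polynomials, so $\Lambda=0$. □

**Lower bound.** Fix a true parameter $(P^*,w_1^*,\dots,w_L^*,R^*)$. The gradients of $f^*$ lie in the row space of $P^*$, so $\operatorname{rank}P^*\ge r$. Also $R^*\ne0$.

Under either (a) or (b), there is an input $x_0$ along whose trajectory every block has an invertible Jacobian. Choose an $r$-dimensional subspace $S\subset\mathbf R^N$ on which $P^*$ is injective. The maps
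$$\psi_i(s)=g_{w^*_{i-1}}\circ\cdots\circ g_{w^*_1}(P^*(x_0+s)),\qquad s\in S,$$
are then immersions at $0$.

Let $m\ge1$, $k=mk_0$ and $h=\binom{m+r}{r}$. By Lemmas 3 and 4, the maps $Y\circ\psi_i$ with $Y\in\mathfrak g_k(w_i^*)$ realize every $m$-jet from $S$ to $\mathbf R^d$.

Choose $s_1,\dots,s_h\in S$ at which interpolation by polynomials of degree at most $m$ is uniquely solvable. If $Y\circ\psi_i$ has $m$-jet $s^\mu e_j$, then
$$t^{-|\mu|}Y(\psi_i(ts_a))\to s_a^\mu e_j\qquad(t\to0).$$
The limiting tuples form a basis of $\mathbf R^{dh}$. Fix a small $t>0$, and let the blocks act on the tuple $(P^*x_a)_{a\le h}$, where $x_a=x_0+ts_a$. Then $S_i=\mathbf R^{dh}$ for every $i$.

Suppose that $L>10dk_0mh$. Theorem 3 applies with $\nu=\ell=dh$ and $\pi=\mathrm{id}$, uniformly for $P$ near $P^*$.

By Lemma 1(2), the inequality $\|f_{\mathbf w}-f^*\|\le\varepsilon$ forces the final hidden states $z_1,\dots,z_h$ to satisfy $|Rz_a-f^*(x_a)|\le C\varepsilon$. For $R$ near $R^*\neq0$, the tuples in a bounded set that satisfy this are covered by $O(\varepsilon^{-(d-1)h})$ balls of radius $\varepsilon$. Each ball has a preimage of volume $O(\varepsilon^{dh})$.

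Integrating over $P$ and $R$, and using compactness of the set of true parameters, we get $v(\varepsilon)\le C\varepsilon^h$. Hence
$$2\lambda_L\ge\binom{m+r}{r}\quad\text{whenever}\quad L>10dk_0\,m\binom{m+r}{r}.$$
Since $k_0$ does not depend on $L$, we may take $m\asymp L^{1/(r+1)}$. This proves the lower bound.

**Upper bound.** Take a true parameter at depth $L_0$. Let $\Pi$ be the orthogonal projection onto the span in Definition 4. Then $f^*=f^*\circ\Pi$, and $P^*\Pi$ is admissible. We may therefore assume that the image $S'$ of $P^*$ has dimension $r$.

Place $L'=L-L_0$ additional blocks before the true ones. Fix $k$ with $h=\binom{k+r}{r}\le L'$, and put $\rho=\varepsilon^{1/(k+1)}$. In the additional blocks write $B_i=\rho\tilde B_i$, where $i$ now indexes the block. Their composition is $z\mapsto z+\Xi_{L'}(\rho z)$, where
$$\Xi_0=0,\qquad\Xi_i(y)=\Xi_{i-1}(y)+A_i\,\sigma\big(\tilde B_i(y+\rho\,\Xi_{i-1}(y))+b_i\big).$$
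These functions are analytic in all variables, including at $\rho=0$.

Let $\mathcal J\in\mathbf R^{dh}$ be the $k$-jet at $0$ of $\Xi_{L'}$ restricted to $S'$. When all $A_i=0$, we have $\mathcal J=0$. The derivative of $\mathcal J$ there, in the direction $(\dot A_i)$, is the jet of $\sum_i\dot A_i\sigma(\tilde B_iy+b_i)$.

Since $\sigma$ is not a polynomial, there are arbitrarily small $\beta$ with $\sigma^{(j)}(\beta)\ne0$ for all $j\le k$. As the vector $\omega$ varies, the $k$-jets of $\sigma(\omega\cdot y+\beta)$ then span all polynomials of degree at most $k$ on $S'$. Choose $h$ of these jets forming a basis, and use them as the first units of $h$ different blocks. At this parameter, $\mathcal J$ is a submersion in $(A_i)$.

By the implicit function theorem, the nearby $(A_i,\tilde B_i,b_i)$ with $|\mathcal J|\le\varepsilon$ have volume at least $c\varepsilon^{dh}$, uniformly for small $\rho$. In the original coordinates they are admissible and have volume at least $c\varepsilon^{dh}\rho^{dHL'}$.

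For these parameters, Taylor's theorem gives $\Xi_{L'}(\rho z)=O(\varepsilon+\rho^{k+1})=O(\varepsilon)$ on bounded subsets of $S'$. Keep $P$, $R$ and the last $L_0$ blocks within $\varepsilon$ of their true values. Then $\|f_{\mathbf w}-f^*\|=O(\varepsilon)$, and therefore
$$2\lambda_L\le d\binom{k+r}{r}+\frac{dHL}{k+1}+d(N+M)+(2d+1)HL_0 .$$
For large $L$, the choice $k=\lfloor L^{1/(r+1)}\rfloor$ is allowed and completes the proof. □

### 4.6. Verification of Examples 2 and 3

**Example 2.** The difference $g_w(x)-x$ is an analytic function of $(w,Bx)$. Hence $\partial_w^\alpha V_j(\cdot,0)$ is a polynomial field of degree at most $|\alpha|+1$. So $\mathfrak g_k(0)$ consists of fields of degree at most $k$, and $D(k)\le d\binom{k+d}{d}$.

At $A=0$, the fields $V_j$ include $e_j\sigma(B_1x+b_1)$. A Lipschitz function that is not affine is not a polynomial, so these fields span all $3$-jets at $x=0$. The continuation and compactness argument of Lemma 2, applied to functionals on $3$-jets, gives one $k_0$ for which the hypothesis of Lemma 3 holds at every $w\in W$. Thus $D(mk_0)\ge d\binom{m+d}{d}$.

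**Example 3.** Here
$$V_1=X,\qquad V_2=(e^{t_1X})^*Y,\qquad V_3=(e^{t_1X})^*(e^{t_2Y})^*X.$$
So $\mathfrak g_k(w)$ contains the pull-back by $e^{t_1X}$ of the span of brackets of $X,Y$ of length at most $k$, with equality at $w=0$. The dimension of that span is therefore $D(k)$. If $\gamma=1$, it equals $3$ for $k\ge2$.

Let $\gamma\ge2$, complexify, and put $E_\alpha=e^{i\alpha x}\partial_x$. Then $[E_\alpha,E_\beta]=i(\beta-\alpha)E_{\alpha+\beta}$. Brackets of length at most $k$ involve only frequencies $\sum m_j\omega_j$ with $\sum|m_j|\le k$.

Conversely, the fields $(\operatorname{ad}X)^sY$ with $s<2\gamma$ span all $E_{\pm\omega_j}$. Start from $[E_{\omega_1},E_{\omega_2}]$ and bracket repeatedly with the $E_{\omega_j}$. By rational independence no coefficient vanishes. Every frequency with all $m_j\ge1$ is thus reached with length at most $2\gamma\sum m_j$. Hence $D(k)\asymp k^\gamma$. □

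## 5. Conclusions

For reversible analytic layers, the statistical cost of depth is governed by a growth function that can be computed from one layer. Within this class, the boundedness that Aoyagi found for linear units occurs exactly when the layers generate a finite-dimensional Lie algebra.

The boundedness fails for the residual networks of Theorem 2, even when the true function is linear. A weaker form of efficiency remains in both settings, since the learning coefficient per parameter tends to zero. For the residual networks, the exponent $r/(r+1)$ depends only on the true function and not on the width.

When the Lie algebra is infinite-dimensional, we have found the order of $\lambda_L$ but not its leading constant or $\theta_L$. Theorem 2 does not cover networks in which both (a) and (b) fail, or nonanalytic activations such as ReLU. Finally, all results let the sample size tend to infinity before the depth. The joint limit is a separate problem.

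## References

Aoyagi, M. (2024). Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks*, *172*, 106132.

Aoyagi, M. (2025). Singular leaning coefficients and efficiency in learning theory. arXiv:2501.12747.

Aoyagi, M., & Watanabe, S. (2005). Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Transactions*, *J88-D-II*(10), 2112–2124.

Behrmann, J., Grathwohl, W., Chen, R. T. Q., Duvenaud, D., & Jacobsen, J.-H. (2019). Invertible residual networks. *Proceedings of ICML*.

Chen, R. T. Q., Rubanova, Y., Bettencourt, J., & Duvenaud, D. (2018). Neural ordinary differential equations. *Advances in Neural Information Processing Systems*, *31*.

Cuchiero, C., Larsson, M., & Teichmann, J. (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM Journal on Mathematics of Data Science*, *2*, 901–919.

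van den Dries, L. (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society*, *15*, 189–193.

Gabrielov, A. M. (1968). Projections of semi-analytic sets. *Functional Analysis and Its Applications*, *2*, 282–291.

Glazer, I., & Hendel, Y. I. (2018). On singularity properties of convolutions of algebraic morphisms – the general case. arXiv:1811.09838.

Jakubczyk, B., & Sontag, E. D. (1990). Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM Journal on Control and Optimization*, *28*, 1–33.

Kurumadani, Y. (2026). Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785.

Larocca, M., Ju, N., García-Martín, D., Coles, P. J., & Cerezo, M. (2023). Theory of overparametrization in quantum neural networks. *Nature Computational Science*, *3*, 542–551.

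Magnus, W. (1954). On the exponential solution of differential equations for a linear operator. *Communications on Pure and Applied Mathematics*, *7*, 649–673.

Nagayasu, S., & Watanabe, S. (2023). Free energy of Bayesian convolutional neural network with skip connection. arXiv:2307.01417.

Norris, J. (1986). Simplified Malliavin calculus. *Séminaire de Probabilités XX*, Lecture Notes in Mathematics 1204, 101–130.

Pepin Lehalleur, S., & Rimányi, R. (2024). Geometry of the fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920.

Rey, C. (2024). Hörmander properties of discrete-time Markov processes. arXiv:2401.01167.

Tian, J. (2026). Small-ball asymptotics of Gaussian matrix products: Open Fermi shells and the Grassmannian. arXiv:2611.22414.

Varopoulos, N. Th., Saloff-Coste, L., & Coulhon, T. (1992). *Analysis and geometry on groups*. Cambridge University Press.

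Watanabe, S. (2001). Learning efficiency of redundant neural networks in Bayesian estimation. *IEEE Transactions on Neural Networks*, *12*, 1475–1486.

Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge University Press.

Watanabe, S. (2026). A statistical difference between single-layer learning and hierarchical learning in wide neural networks. arXiv:2607.23397.
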